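# The Sum-of-Squares Threshold for Label Cover with a Random Graph and Random Shifts Is $N^{1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In Label Cover, one labels the vertices of a bipartite graph so as to satisfy projection constraints on its edges. Let $N=nk$, where $n$ is the number of vertices on each side and $k$ is the alphabet size. The log-density framework predicts that satisfiable instances are hard to distinguish from random ones up to a gap of $N^{3-2\sqrt2}\approx N^{0.172}$. The best previous Sum-of-Squares (SoS) integrality gap known to us is $N^{1/8-\varepsilon}$.

We determine the SoS exponent, with perfect completeness, when the graph is random, the projections are arbitrary, and each projection is then shifted at random. The exponent is $1/6$. With random affine projections, SoS of degree $N^\delta$ cannot refute instances of value $N^{-(1-\delta)/6+\varepsilon}$. Conversely, once the graph degree and the right alphabet size both exceed $N^{1/6+\varepsilon}$, constant-degree SoS refutes the instance with high probability, whatever the projections. In particular, the log-density prediction fails for random Label Cover. The refutation theorem makes no claim about worst-case instances.

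## 1 Introduction

An instance of Label Cover, or a *game*, is a bipartite graph $(U,V,E)$ together with a map from left labels to right labels on each edge. A labeling satisfies an edge if the map sends the label of its left endpoint to the label of its right endpoint. The *value* of the game is the largest fraction of edges that one labeling satisfies. Label Cover is the usual starting point for hardness of approximation, and its own approximability is unknown.

The main source of predictions for problems of this kind is the log-density framework, which Bhaskara et al. [BCC+10] introduced for Densest $k$-Subgraph. Jones, Potechin, Rajendran and Xu [JPRX23] confirmed its prediction for that problem against SoS, for subgraphs on at most $\sqrt n$ vertices. The restriction is necessary, since spectral algorithms beat the prediction for larger subgraphs. However, the largest predicted gap, $n^{1/4}$, occurs exactly at the boundary, so the restriction does not affect the final exponent.

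Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan [CMMV17] applied the framework to Label Cover and obtained the prediction $N^{3-2\sqrt2}$. We show that Label Cover also has a spectral regime, and that its predicted hardest instances lie strictly inside it. The exponent therefore changes.

### 1.1 Our contributions

**Definition 1.1 (Shifted model).** The parameters are $n$, $k$, $q=2^r\le k$ and $1\le\Delta\le n$. Put $N=nk$. The left alphabet is $[k]$ and the right alphabet is $\Sigma=\mathbb F_2^r$.

1. Take $|U|=|V|=n$, and include each possible edge independently with probability $\Delta/n$.
2. An adversary sees the graph and chooses a map $\pi_e:[k]\to\Sigma$ for every edge.
3. Every edge receives an independent uniform shift $c_e\in\Sigma$.

A labeling $(a,b)\in[k]^U\times\Sigma^V$ satisfies $e=uv$ if $\pi_e(a_u)+c_e=b_v$.

Uniformly random maps and uniformly random balanced maps are special cases, since shifting preserves their distributions. Another special case is the *random affine game*. Here the left alphabet is $\mathbb F_2^\ell$ and $\pi_e(a)=A_ea$, where the $A_e$ are independent uniform $r\times\ell$ matrices of rank $r$.

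Throughout, "with high probability" means with probability $1-o(1)$ as $N\to\infty$.

**Theorem 1.2 (Lower bound).** *Fix $\varepsilon>0$. Let $D\ge2$ be even, and suppose that for some $\theta\in(0,1]$,*
$$\Delta^2q^\theta N^\varepsilon\le\min\{n/D,\;k^\theta\}.\tag{1}$$
*With high probability, the random affine game has value $O(1/q+\log k/\Delta)$ and is satisfied by a degree-$D$ pseudoexpectation.*

**Corollary 1.3.** *Fix $\delta\in(0,1)$ and $\varepsilon>0$. For every sufficiently large power of two $N$, there is a game with $nk=N$ and value at most $N^{-(1-\delta)/6+\varepsilon}$ that SoS of degree $N^\delta$ cannot refute.*

**Theorem 1.4 (Refutation).** *For every $\varepsilon>0$ there is a constant $D$ such that the following holds in the shifted model when $\min\{\Delta,q\}\ge N^{1/6+\varepsilon}$. With high probability over the graph, for every choice of the maps $\pi_e$, degree-$D$ SoS refutes the game with high probability over the shifts.*

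Random right labels achieve value $1/q$. Satisfying one edge at each nonisolated right vertex achieves value $\Omega(1/\Delta)$ with high probability. So outside the range of Theorem 1.4 the value is $\Omega(N^{-1/6-\varepsilon})$. The two theorems therefore identify $1/6$ as the exponent of the largest gap with perfect completeness that survives every constant degree of SoS in the shifted model.

Since $1/6<3-2\sqrt2$, Theorem 1.4 also gives a polynomial-time distinguisher between random games and all satisfiable games at the parameters predicted to be hardest.

### 1.2 The log-density framework

We recall the heuristic behind the prediction. Consider a small subgraph with $s$ left vertices and $t$ right vertices of degree two. One expects it to appear when $n^s(\Delta^2/n)^t\gg1$, and to be unsatisfiable when $q^t\gg k^s$. No ratio $t/s$ meets both conditions if
$$\frac{2\log\Delta}{\log n}+\frac{\log q}{\log k}<1.\tag{2}$$
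Maximizing $\min\{\Delta,q\}$ subject to (2) gives $N^{3-2\sqrt2}$, at $k=n^{1/\sqrt2}$.

Suppose that $n$ and $k$ are polynomially related and $k\ge n$. Taking $\theta=\log n/\log k$ in Theorem 1.2 gives a polynomial-degree SoS lower bound whenever (2) holds with constant slack. So the condition $k\ge n$ plays the role of the size restriction in [JPRX23]. Its boundary $k=n$ gives the gap $N^{1/6}$.

### 1.3 Our approach

An affine game is a system of linear equations. By the method of Grigoriev [Gri01] and Schoenebeck [Sch08], it suffices to show that short combinations of the equations cannot nearly cancel. Expansion of the graph alone does not give the bound we need, so we also use the randomness of the coefficients. The parameter $\theta$ interpolates between two reasons why a cancellation is absent: its support may be missing from the graph, or its coefficients may fail to cancel.

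For the refutation, let $\Gamma$ be slightly larger than $N^{1/6}$, and think of $\Delta=q=\Gamma$. If $n\le\Gamma^3$, we find an unsatisfiable subgame of constant size.

If $n>\Gamma^3$, then $k\ll\Gamma^3$. Encode the labels around a left vertex by a vector of dimension about $\Gamma^2$. Once the label of one neighbor is fixed, only $k/\Gamma\ll\Gamma^2$ left labels remain on average, so this vector must lie in a small subspace. This dimension count holds for arbitrary projections, and it gives a cubic inequality in the right labels. We refute the sum of these inequalities with a matrix martingale.

### 1.4 Related work

**Algorithms.** Manurangsi and Moshkovitz [MM13] gave an $O(N^{1/4})$-approximation for satisfiable games. [CMMV17] obtained roughly $N^{0.233}$ in the worst case, and $N^{3-2\sqrt2+\varepsilon}$ for satisfiable games with arbitrary projections on a random graph. Their semi-random model has no random shifts.

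**Integrality gaps.** The closest earlier result is the $N^{1/8-\varepsilon}$ SoS gap of [CMMV17]. It belongs to a line of constructions from constraint satisfaction problems whose predicates are linear codes [Tul09, BCG+12]. Chlamtáč and Manurangsi [CM18] proved Sherali–Adams gaps at the log-density threshold for dense subgraph problems. They asked about extensions to Label Cover and to SoS.

**Refutation.** Squaring a cubic form by Cauchy–Schwarz is standard in refuting random formulas [CGL07, AOW15]. Models with adversarial structure and random signs are studied in [GKM22], and our weights follow the reweighting idea of [HKM23]. Kocurek and Manohar [KM25] study how the refutation threshold for sparse linear equations depends on the field size.

### 1.5 Organization of the paper

Section 2 contains preliminaries. Section 3 proves the lower bound. Sections 4 and 5 treat the two cases of the refutation, and Section 5.4 combines them.

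## 2 Preliminaries

### 2.1 The Sum-of-Squares algorithm

Let $\mathcal F_D$ be the span of the real functions of a labeling that depend on at most $D$ vertices. These are the polynomials of degree at most $D$ in the indicator variables of the labels.

**Definition 2.1.** A *degree-$D$ pseudoexpectation* is a linear map $\widetilde{\mathbb E}:\mathcal F_D\to\mathbb R$ with $\widetilde{\mathbb E}[1]=1$ and $\widetilde{\mathbb E}[f^2]\ge0$ for all $f\in\mathcal F_{D/2}$. It *satisfies* a game if
$$\widetilde{\mathbb E}\big[g\cdot\mathbf 1[e\text{ is violated}]\big]=0$$
for every edge $e$ and every $g\in\mathcal F_{D-2}$. Degree-$D$ SoS *refutes* the game if no such map exists.

A nonnegative function of at most $D/2$ labels is the square of another such function. This gives the following fact.

**Fact 2.2.** *On any set of at most $D/2$ vertices, a satisfying pseudoexpectation is the expectation of a probability distribution on labelings that satisfy every edge inside the set.*

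### 2.2 A matrix inequality

We use the following form of Tropp's matrix Freedman argument [Tro11].

**Lemma 2.3.** *Let $Y_1,\dots,Y_n$ be a martingale difference sequence of symmetric $d\times d$ matrices with $\|Y_i\|\le R$. Put $V_i=\mathbb E[Y_i^2\mid\text{past}]$. With probability at least $1-de^{-L}$,*
$$\sum_iY_i\preceq\frac1R\sum_iV_i+RL\cdot I.$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E[e^{Y_i/R}\mid\text{past}]\preceq I+V_i/R^2$. By operator monotonicity of the logarithm,
$$\log\mathbb E[e^{Y_i/R}\mid\text{past}]\preceq V_i/R^2.$$
Lieb's theorem states that, for symmetric $B$, the map $A\mapsto\operatorname{tr}\exp(B+\log A)$ is concave on positive definite matrices. By Jensen's inequality and monotonicity of the trace exponential,
$$\operatorname{tr}\exp\sum_{i\le j}\big(Y_i/R-V_i/R^2\big)$$
is a supermartingale in $j$ with initial value $d$. Markov's inequality finishes the proof. ∎

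## 3 The Lower Bound

A *chain* is a vector $z=(z_e)\in(\mathbb F_2^r)^E$. Its *boundary* is given by
$$(\partial z)_u=\sum_{e\ni u}A_e^{\mathsf T}z_e\quad(u\in U),\qquad(\partial z)_v=\sum_{e\ni v}z_e\quad(v\in V).$$
Write $|z|$ for the number of edges on which $z$ is nonzero. For a vector $y$ with one block per vertex, write $|y|$ for the number of nonzero blocks. Condition (1) forces $\varepsilon\le1$. Put
$$\eta=\varepsilon/8,\qquad m_0=4D/\eta.$$

### 3.1 Boundary expansion

**Lemma 3.1.** *Under (1), with high probability every chain with $1\le|z|\le m_0$ satisfies $|\partial z|>\eta|z|$.*

*Proof.* Consider a violating chain whose support $F$ has $m$ edges and touches $s$ left vertices and $t$ right vertices. Let $B$ be the support of its boundary, so $|B|\le\eta m$. Every $A_e^{\mathsf T}$ is injective, so every vertex of degree one in $F$ belongs to $B$. Hence
$$s,t\le(1+\eta)m/2.\tag{3}$$

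Put $\nu=n/m$. Using $(em/s)^s\le e^m$, the same bound for $t$, and $st\le m^2$, the expected number of possible supports in the graph is at most
$$\binom ns\binom nt\binom{st}m\Big(\frac\Delta n\Big)^m\le e^{3m}\nu^{s+t-m}\Delta^m.$$
For each support there are at most $4^m$ choices of $B$.

Fix $F$ and $B$. At most $q^{m-t+|B\cap V|}$ chains with support $F$ have zero boundary on $V\setminus B$. For each of them, the vectors $A_e^{\mathsf T}z_e$ with $e\in F$ are independent and uniform on the nonzero vectors of $\mathbb F_2^\ell$. Thus the boundary vanishes at any given left vertex of $F$ with probability at most $2/k$, independently across these vertices.

The probability that some such chain has boundary supported in $B$ is therefore at most
$$\min\{1,\;2^mk^{\eta m}q^{m-t}k^{-s}\}\le2^mk^{\eta m}q^{\theta(m-t)}k^{-\theta s},$$
where we used $\min\{1,p\}\le p^\theta$. So the probability of a violation with parameters $(m,s,t)$ is at most
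$$(8e^3k^\eta\Delta)^m\Big(\frac{q^\theta}\nu\Big)^{m-t}\Big(\frac\nu{k^\theta}\Big)^s.\tag{4}$$

Let $K=\min\{\nu,k^\theta\}$. For large $N$ we have $m_0\le DN^{\varepsilon/2}$, so (1) gives $K\ge\Delta^2q^\theta N^{\varepsilon/2}$. In particular, $q^\theta/\nu\le1\le\nu/K$. By (3), the last two factors of (4) have product at most
$$\Big(\frac{q^\theta}\nu\Big)^{(1-\eta)m/2}\Big(\frac\nu K\Big)^{(1+\eta)m/2}\le\Big(\frac{q^\theta}K\Big)^{m/2}n^{\eta m}.$$
Thus (4) is at most $(8e^3N^{-\varepsilon/8})^m$. Summing over $s,t\le m$ and $m\ge1$ gives $o(1)$. ∎

### 3.2 The pseudoexpectation

This step is the construction of [Gri01, Sch08], with degree measured in vertices.

**Lemma 3.2.** *If the conclusion of Lemma 3.1 holds, then for every choice of shifts some degree-$D$ pseudoexpectation satisfies the game.*

*Proof.* Call a chain *short* if $|z|\le D/\eta$. Lemma 3.1 has two consequences.

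- Distinct short chains have distinct boundaries.
- If $|z|\le m_0$ and $|\partial z|\le D$, then $z$ is short.

The characters $\psi_y(a,b)=(-1)^{\langle y,(a,b)\rangle}$ with $|y|\le D$ form a basis of $\mathcal F_D$. Define
$$\widetilde{\mathbb E}[\psi_y]=\begin{cases}(-1)^{\langle z,c\rangle}&\text{if }y=\partial z\text{ for a short chain }z,\\0&\text{otherwise.}\end{cases}$$
The first consequence shows that this is well defined and that $\widetilde{\mathbb E}[1]=1$.

For $|y|,|y'|\le D/2$, write $y\sim y'$ if $y+y'$ is the boundary of a short chain. By the second consequence, this is an equivalence relation. Choose a representative $y_0$ of each class. For $y$ in that class, let $z_y$ be the short chain with boundary $y+y_0$.

If $y\sim y'$, then $z_y+z_{y'}$ is the short chain with boundary $y+y'$. Hence
$$\widetilde{\mathbb E}\Big[\Big(\sum_yf_y\psi_y\Big)^2\Big]=\sum_{\text{classes }C}\Big(\sum_{y\in C}f_y(-1)^{\langle z_y,c\rangle}\Big)^2\ge0.$$

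Finally,
$$\mathbf 1[e\text{ is satisfied}]=\frac1q\sum_{z:\ \operatorname{supp}z\subseteq\{e\}}(-1)^{\langle z,c\rangle}\psi_{\partial z}.$$
Take such a $z$ and any $y$ with $|y|\le D-2$. By the second consequence, $y$ is the boundary of a short chain if and only if $y+\partial z$ is, and in that case the two chains differ by $z$. Therefore
$$(-1)^{\langle z,c\rangle}\,\widetilde{\mathbb E}[\psi_{y+\partial z}]=\widetilde{\mathbb E}[\psi_y].$$
Averaging over $z$ proves the constraint for $e$. ∎

### 3.3 Soundness

*Proof of Theorem 1.2.* It remains to bound the value. With high probability, $n\Delta/2\le|E|\le2n\Delta$. Over the shifts, a fixed labeling satisfies each edge independently with probability $1/q$.

Put $T=12n\Delta/q+3n\log_2k$. This is at least six times the expected number of satisfied edges. By the Chernoff bound, the labeling satisfies at least $T$ edges with probability at most $2^{-T}$. There are at most $k^{2n}$ labelings, so with high probability the value is at most $24/q+6\log_2k/\Delta$. ∎

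*Proof of Corollary 1.3.* We may assume $\varepsilon<(1-\delta)/6$, since the statement only gets stronger as $\varepsilon$ decreases. Let $k$ be a power of two within a factor two of $N^{(1-\delta)/2}$, and let $n=N/k$. Let $\Delta=q$ be the largest power of two that is at most $N^{(1-\delta)/6-\varepsilon/2}$. For large $N$, condition (1) holds with $\theta=1$ and $D=2\lceil N^\delta/2\rceil$. ∎

## 4 Refutation by Small Subgames

In this section and the next, the graph and the maps are fixed and only the shifts are random. We assume that $0<\varepsilon\le1/3$ and
$$q=\Gamma,\qquad\Gamma\le\min\{n,k\},\qquad\Gamma^6\ge N^{1+3\varepsilon}.\tag{5}$$

The argument below uses the caterpillar counting of [BCC+10].

**Proposition 4.1.** *Assume (5), $n\le\Gamma^3$, and minimum degree at least $2\Gamma$. Then SoS of degree $O_\varepsilon(1)$ refutes the game with high probability.*

*Proof.* Write $n=\Gamma^\alpha$ and $k=\Gamma^\beta$. Then $1\le\alpha\le3$ and $\alpha+\beta\le6/(1+3\varepsilon)\le6-3\varepsilon$. Put
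$$\sigma=6-\alpha-\varepsilon\ge\beta+2\varepsilon,\qquad h=\lceil2/\varepsilon\rceil.$$

*The tree.* Start with a path that has $h$ internal vertices. Attach $\lfloor i(\sigma-1)\rfloor-\lfloor(i-1)(\sigma-1)\rfloor$ extra leaves to the $i$th internal vertex. Call this tree the *skeleton*. It has $j\le\sigma h+1$ edges and $j+1-h$ leaves.

Any $s$ internal vertices meet at least $\sigma s$ skeleton edges. Indeed, a run of $s'$ consecutive internal vertices meets $s'+1$ path edges and more than $(\sigma-1)s'-1$ other edges. Distinct maximal runs meet disjoint sets of edges.

Let $T$ be the tree obtained by subdividing every skeleton edge. We embed skeleton vertices in $U$ and subdivision vertices in $V$. The number $C$ of vertices of $T$ is $O_\varepsilon(1)$.

*Many copies with the same leaves.* Greedy embedding gives at least $n\Gamma^{2j}$ injective copies of $T$. Some placement of the leaves therefore has at least $\Gamma^{\alpha h-(\alpha-2)j}$ extensions.

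This exponent is at least one. For $\alpha\le2$ that is immediate. For $2\le\alpha\le3$, we have
$$\alpha-\sigma(\alpha-2)=(3-\alpha)(4-\alpha)+\varepsilon(\alpha-2)\ge\varepsilon,$$
so the exponent is at least $\varepsilon h-1\ge1$.

Assign to each graph vertex a uniformly random role in $V(T)$. For some assignment, at least $\Gamma/C^C$ of these extensions respect the roles. The sunflower lemma [ER60] states that any family of more than $C!(p-1)^C$ sets of size $C$ contains $p$ sets whose pairwise intersections are all equal.

So for any constant $p\ge2$ and large $N$, there are $p$ embeddings and a nonempty set $P$ of nonleaf vertices of $T$ such that the embeddings agree outside $P$ and have disjoint images on $P$. Let $H$ be the union of these embeddings. It does not depend on the shifts.

*The union is unsatisfiable.* Let $s$ be the number of skeleton vertices in $P$. Let $f$ be the number of skeleton edges that have an endpoint or their subdivision vertex in $P$. Then $f\ge\max\{1,\sigma s\}$, so $f-\beta s\ge2\varepsilon$.

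The graph $H$ has at most $C+ps$ left vertices. Each of the $f$ skeleton edges contributes at least $p$ to
$$|E(H)|-|V(H)\cap V|=\sum_{v\in V(H)\cap V}(\deg_Hv-1).$$
Indeed, it produces either $p$ right vertices of degree two or one right vertex of degree at least $p+1$.

By a union bound over labelings, $H$ is satisfiable with probability at most
$$k^{C+ps}\,\Gamma^{-pf}\le\Gamma^{6C-2\varepsilon p}.$$
This is $o(1)$ for a sufficiently large constant $p$. By Fact 2.2, degree $2pC$ then refutes the game. ∎

## 5 Spectral Refutation

**Proposition 5.1.** *Assume (5) and $n>\Gamma^3$. Suppose that every left vertex has degree at least $2\Gamma$, and that any two distinct vertices are joined by at most $\mu$ paths of length two or three, where $1\le\mu\le N^\varepsilon$. Then degree-$10$ SoS refutes the game with high probability.*

Put
$$m=\Gamma(q-1),\qquad\tau=N^\varepsilon k/m,\qquad L=3\ln N.$$
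Since $m\ge\Gamma^2/2$ and $nk\le\Gamma^6N^{-3\varepsilon}$,
$$\frac\tau q\le2N^{-2\varepsilon},\qquad\frac{\tau n}{m^2}\le8N^{-2\varepsilon}.\tag{6}$$

We will show that two matrix inequalities, (10) and (13), hold with high probability. Neither involves a pseudoexpectation. We will also show that they are incompatible with any satisfying degree-$10$ pseudoexpectation $\widetilde{\mathbb E}$.

### 5.1 Setup

Let $Z=V\times(\Sigma\setminus\{0\})$. Encode the right labels by the vector $x\in\{\pm1\}^Z$ with
$$x_{v,\chi}=(-1)^{\langle\chi,b_v\rangle}.$$
For every diagonal matrix $B$, we have $x^{\mathsf T}Bx=\operatorname{tr}B$.

At each left vertex $u$, choose disjoint sets $J_u$ and $O_u$ of $\Gamma$ incident edges each. Call these the *pivot* edges and the *outer* edges. Let $J(v)$ be the set of pivot edges at a right vertex $v$. Put $Z_u=\{(v,\chi)\in Z:uv\in O_u\}$, so that $|Z_u|=m$.

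A label $a$ at $u$ forces a label at every neighbor of $u$. Let $\varphi_{u,a}\in\mathbb R^Z$ agree with the resulting $x$ on $Z_u$ and vanish elsewhere. Then $\|\varphi_{u,a}\|^2=m$.

We use the following *local principle*. Suppose that a polynomial of degree at most four in the labels of the neighbors of $u$ is nonnegative at all $k$ forced labelings. Then its pseudoexpectation is nonnegative. To see this, apply Fact 2.2 to each monomial together with $u$. It shows that the pseudoexpectation is the average of the polynomial over the forced labelings, with weights $\widetilde{\mathbb E}[\mathbf 1[a_u=a]]$.

For $e\in J_u$ and $b\in\Sigma$, let $P_{e,b}$ be the orthogonal projector onto
$$\operatorname{span}\{\varphi_{u,a}:\pi_e(a)=b\}.$$
The matrix $\sum_bP_{e,b}$ has trace at most $k$. Let $H_e$ be the projector onto its eigenspaces with eigenvalue greater than $\tau$. Then
$$\operatorname{tr}H_e\le k/\tau=mN^{-\varepsilon}.$$
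Define
$$P'_{e,b}=(I-H_e)P_{e,b}(I-H_e),\qquad X_{e,\chi}=\sum_b(-1)^{\langle\chi,b+c_e\rangle}P'_{e,b}.$$
These matrices are symmetric and supported on $Z_u\times Z_u$. Let $I_u$ be the coordinate projector onto $Z_u$. We have $0\preceq P'_{e,b}\preceq I$ and $X_{e,0}\preceq\tau I_u$. By orthogonality of characters,
$$\sum_\chi X_{e,\chi}^2=q\sum_b(P'_{e,b})^2\preceq q\tau I_u.\tag{7}$$

We next record how the shifts enter. Let $S_u$ be the diagonal matrix with entry $(-1)^{\langle\chi,c_{uv}\rangle}$ at $(v,\chi)\in Z_u$ and entry one elsewhere. Then
$$H_e=S_uH_e^0S_u,\qquad X_{e,\chi}=(-1)^{\langle\chi,c_e\rangle}S_uX^0_{e,\chi}S_u,\tag{8}$$
where the matrices with superscript $0$ are deterministic. Distinct diagonal entries of $S_u$ on $Z_u$ have product of mean zero. So $\mathbb E[S_uBS_u]$ is the diagonal part of $B$ for every fixed $B$ supported on $Z_u\times Z_u$.

### 5.2 A cubic inequality

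**Lemma 5.2.** *For every pivot edge $e=uv$,*
$$\frac1q\sum_{\chi\ne0}\widetilde{\mathbb E}\big[x_{v,\chi}\,x^{\mathsf T}X_{e,\chi}x\big]\ge m\Big(1-\frac\tau q\Big)-2\,\widetilde{\mathbb E}[x^{\mathsf T}H_ex].\tag{9}$$

*Proof.* By the local principle, it suffices to check the labeling forced by a label $a$. Put $\varphi=\varphi_{u,a}$ and $b=\pi_e(a)$, so that $b_v=b+c_e$. Since $\varphi$ lies in the range of $P_{e,b}$,
$$\varphi^{\mathsf T}P'_{e,b}\varphi\ge\frac{(\varphi^{\mathsf T}(I-H_e)\varphi)^2}{m}\ge m-2\varphi^{\mathsf T}H_e\varphi.$$
Fourier inversion gives $P'_{e,b}=q^{-1}\sum_\chi(-1)^{\langle\chi,b_v\rangle}X_{e,\chi}$. The term $\chi=0$ contributes at most $\tau m/q$ to the quadratic form. ∎

To control the last term of (9), put $H_u=\Gamma^{-1}\sum_{e\in J_u}H_e$. These matrices are independent and satisfy $0\preceq H_u\preceq I$. Apply Lemma 2.3 to $H_u-\mathbb EH_u$ with $R=1$, using $\mathbb E(H_u-\mathbb EH_u)^2\preceq\mathbb EH_u$. With probability at least $1-1/N$,
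$$\sum_uH_u\preceq2\sum_u\mathbb EH_u+L\cdot I.\tag{10}$$
The right side is diagonal by (8). Hence
$$\sum_u\widetilde{\mathbb E}[x^{\mathsf T}H_ux]\le2nmN^{-\varepsilon}+Lnq=o(nm).$$

From now on, $\chi$ ranges over the nonzero elements of $\Sigma$. Define
$$F_{v,\chi}=\sum_{e\in J(v)}x^{\mathsf T}X_{e,\chi}x.$$
Summing (9) over the $n\Gamma$ pivot edges gives, for large $N$,
$$\sum_{v,\chi}\widetilde{\mathbb E}[x_{v,\chi}F_{v,\chi}]\ge\tfrac12nq\Gamma m.$$

The maps may favor some characters over others, so we introduce weights:
$$W_{v,\chi}=\sum_{e\in J(v)}\|X_{e,\chi}\|_F^2,\qquad\overline W=\Gamma\tau m,\qquad\lambda_{v,\chi}=\frac1{1+W_{v,\chi}/\overline W}.$$
By (8), these weights are deterministic. By (7), $\sum_{v,\chi}W_{v,\chi}\le nq\overline W$. Consequently,
$$\lambda_{v,\chi}\le1,\qquad\lambda_{v,\chi}W_{v,\chi}\le\overline W,\qquad\sum_{v,\chi}\lambda_{v,\chi}^{-1}\le2nq.$$
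The Cauchy–Schwarz inequality for $\widetilde{\mathbb E}$ now yields
$$\sum_{v,\chi}\lambda_{v,\chi}\,\widetilde{\mathbb E}[F_{v,\chi}^2]\ge\frac Q8,\qquad\text{where }Q=nq\Gamma^2m^2.\tag{11}$$

### 5.3 Bounding the square

We show that the left side of (11) is $o(Q)$. Order the left vertices. For a pivot edge $e=uv$, let $B_{e,\chi}$ be the sum of $X_{e',\chi}$ over the edges $e'=u'v\in J(v)$ with $u'<u$. Put
$$Y_u=\sum_{e=uv\in J_u}\sum_\chi\lambda_{v,\chi}\,B_{e,\chi}\otimes X_{e,\chi}.$$
Expanding the squares gives
$$\sum_{v,\chi}\lambda_{v,\chi}F_{v,\chi}^2=\sum_{v,\chi}\sum_{e\in J(v)}\lambda_{v,\chi}(x^{\mathsf T}X_{e,\chi}x)^2+2(x\otimes x)^{\mathsf T}\Big(\sum_uY_u\Big)(x\otimes x).\tag{12}$$

*The diagonal terms.* At a forced labeling, (7) gives
$$\sum_\chi(\varphi^{\mathsf T}X_{e,\chi}\varphi)^2\le m\sum_\chi\|X_{e,\chi}\varphi\|^2\le q\tau m^2.$$
By the local principle, the first sum on the right of (12) has pseudoexpectation at most $n\Gamma q\tau m^2=(\tau/\Gamma)Q=o(Q)$.

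*The norm of $Y_u$.* The matrix $Y_u$ is a sum of blocks $\sum_\chi\lambda_{v,\chi}X_{e',\chi}\otimes X_{e,\chi}$, one for each pair of pivot edges $e=uv$ and $e'=u'v$ with $u'<u$. For any $\xi\in\mathbb R^{Z\times Z}$, the quadratic form of this block has absolute value at most
$$\sum_\chi\|(X_{e',\chi}\otimes I)\xi\|\cdot\|(I_{u'}\otimes X_{e,\chi})\xi\|\le q\tau\,\|(I_{u'}\otimes I)\xi\|^2,$$
by (7) and Cauchy–Schwarz. A block with $(v',\chi')\in Z_{u'}$ determines a path $u,v,u',v'$. Thus each coordinate of $\xi$ is counted for at most $\mu$ blocks, and $\|Y_u\|\le\mu q\tau$.

*The variance.* Reveal the shifts one left vertex at a time. For $e\in J_u$, the matrix $B_{e,\chi}$ is known before step $u$. The signs $(-1)^{\langle\chi,c_e\rangle}$ have mean zero, are pairwise uncorrelated, and are independent of $S_u$. Hence the $Y_u$ are martingale differences with conditional variances
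$$V_u=\sum_{e=uv\in J_u}\sum_\chi\lambda_{v,\chi}^2\,B_{e,\chi}^2\otimes\mathbb E[X_{e,\chi}^2].$$
The dimension is at most $N^2$. By Lemma 2.3, with probability at least $1-1/N$,
$$\sum_uY_u\preceq\frac1{\mu q\tau}\sum_uV_u+\mu q\tau L\cdot I.\tag{13}$$

We only need to bound the variance on $x\otimes x$. By (8), $\mathbb E[X_{e,\chi}^2]$ is diagonal with trace $\|X_{e,\chi}\|_F^2$. Therefore
$$(x\otimes x)^{\mathsf T}\Big(\sum_uV_u\Big)(x\otimes x)=\sum_{v,\chi}\lambda_{v,\chi}^2\sum_{e\in J(v)}\|B_{e,\chi}x\|^2\,\|X_{e,\chi}\|_F^2.$$

Fix $v$. Each coordinate $(v',\chi')$ lies in $Z_{u'}$ for at most $\mu$ edges $u'v\in J(v)$, because each such edge gives a path $v,u',v'$. Thus, as quadratic forms in $x$,
$$\|B_{e,\chi}x\|^2\le\mu\sum_{e'\in J(v)}\|X_{e',\chi}x\|^2.$$
Using $\lambda_{v,\chi}^2W_{v,\chi}\le\overline W$ and then (7), we obtain
$$\widetilde{\mathbb E}\Big[(x\otimes x)^{\mathsf T}\Big(\sum_uV_u\Big)(x\otimes x)\Big]\le\mu\overline W\cdot n\Gamma\cdot q\tau m=\mu\tau^2Q.$$

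*Conclusion.* Since $\|x\otimes x\|^2\le n^2q^2$ and $q=\Gamma$, inequality (13) gives
$$\widetilde{\mathbb E}\Big[(x\otimes x)^{\mathsf T}\Big(\sum_uY_u\Big)(x\otimes x)\Big]\le\Big(\frac\tau q+\mu L\,\frac{\tau n}{m^2}\Big)Q.$$
This is $o(Q)$ by (6). So both terms on the right of (12) have pseudoexpectation at most $o(Q)$, which contradicts (11). This proves Proposition 5.1. ∎

### 5.4 Proof of Theorem 1.4

Since $\Delta q\le N$, we may assume $\varepsilon\le1/3$. Let $\Gamma$ be the least power of two that is at least $N^{1/6+\varepsilon/2}$. Retain only the first $\log_2\Gamma$ bits of each right label. The shifts remain uniform, and a satisfying pseudoexpectation for the original game induces one for the new game. Now (5) holds.

For large $N$ we have $4\Gamma\le\Delta$. We may therefore couple the graph to contain a random subgraph $G'$ with edge probability $4\Gamma/n$. It suffices to refute the game on $G'$. With high probability, all degrees of $G'$ lie in $[2\Gamma,8\Gamma]$. If $n\le\Gamma^3$, apply Proposition 4.1.

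Suppose that $n>\Gamma^3$. Two given vertices have at least ten common neighbors with probability at most $(16\Gamma^2/n)^{10}=o(n^{-2})$.

To count paths of length three from $u\in U$ to $v\in V$, first expose all edges that are not incident to $v$. Unless the degree bound fails, at most $64\Gamma^2$ vertices are then at distance two from $u$. The number of these that are adjacent to $v$ is binomial with mean at most $256$. It exceeds $\ln n$ with probability $o(n^{-2})$.

Combining the two bounds, with high probability $G'$ satisfies the hypothesis of Proposition 5.1 with $\mu=10\ln n$. None of these properties of the graph involves the maps $\pi_e$, so the theorem follows. ∎

## 6 Conclusion

For Label Cover with a random graph and random shifts, the SoS threshold with perfect completeness has exponent $1/6$, strictly below the log-density prediction.

The results have two limitations. First, the lower bound uses affine projections, whose exact satisfiability can be decided by Gaussian elimination. It is a lower bound against SoS only, and we have not proved it for uniformly random projections. The methods of [JPRX23] are a natural starting point for that case.

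Second, the refutation relies on the random shifts, and its spectral case requires few short paths between any two vertices. It does not give an approximation algorithm for worst-case games. Whether every satisfiable game admits an $N^{1/6+\varepsilon}$-approximation in polynomial time remains open.
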